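# Robust Correlation Clustering with an Optimal Outlier Factor: A Primal-Dual Approach via Sampled Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering learns a partition from noisy pairwise similarity labels. In its robust version, up to $b$ vertices may first be discarded as outliers. No finite approximation ratio is possible within this budget unless P = NP, so algorithms must exceed it by some factor. The known algorithm has cost factor 6 and outlier factor 6, and its linear programming (LP) relaxation cannot certify an outlier factor below 3. Hardness results exclude only factors below 2.

In this paper, we show that the threshold is 2. For every $\epsilon>0$, we remove at most $(2+\epsilon)b$ vertices so that the remaining graph has a clustering of cost $1+O(1/\epsilon+1/\epsilon^2)$ times the optimum. Small $\epsilon$ gives a constant-factor approximation with an essentially optimal number of outliers. Large $\epsilon$ gives a cost factor arbitrarily close to that of clustering without outliers. We also compute a single solution with $(2+\epsilon)b$ outliers that is a constant-factor approximation for all monotone symmetric norms at once, including the min-max objective. Our algorithms color the vertices using a random sample and then apply a dual step resembling one from the robust clustering of edge-colored hypergraphs.

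## 1 Introduction

Many learning tasks ask for a partition of items when only pairwise comparisons are available. *Correlation clustering* (CC) [3] is the standard agnostic model of this situation. As an example, suppose that we want to group customer records by the person they describe, and a classifier labels each pair of records as similar or dissimilar. The labels will be inconsistent, so CC asks for the partition that contradicts the fewest of them.

This model treats every error as an error on a pair. Some errors, however, belong to an item. A record filled with placeholder values may resemble thousands of others, and a few such records can dominate the objective. Devvrit, Krishnaswamy, and Rajaraman [10] therefore introduced Robust CC, in which we may remove $b$ vertices and pay only for the pairs that remain.

They showed that no finite approximation ratio is possible within the budget unless P = NP. This leads to *$(\alpha,\beta)$-approximation algorithms*, which remove at most $\beta b$ vertices and pay at most $\alpha$ times the optimum for budget $b$. Their algorithm is a $(6,6)$-approximation. It rounds an LP that covers the inconsistent triangles, and this LP cannot certify any $\beta<3$, even on instances of cost zero [2]. On the other side, a reduction from vertex cover excludes only $\beta<2$. Thus the basic question about the model has remained open: *how many extra outliers does a constant-factor approximation need?*

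We show that every $\beta>2$ suffices. To our knowledge, no constant $\alpha$ was known for any $\beta<3$. The special case of cost zero is *cluster vertex deletion*, for which Aprile, Drescher, Fiorini, and Huynh [2] obtained factor 2. Their algorithm depends on vertices having exactly equal neighborhoods, and a single wrong label destroys such an equality. In Robust CC, the wrong labels may outnumber the outliers by an arbitrary factor.

Our dual step resembles one in the primal-dual algorithm of Lee, Shin, and An [20] for robust edge-colored clustering. When a node meets hyperedges of $k$ different colors, their dual step charges one unit to each color and $k-1$ units to the removal of the node. These $2k-1$ units certify a lower bound of $k-1$. The ratio is 2, apart from one spare unit, which corresponds to the one color that the node can keep.

An instance of CC has no colors, so we create them. We sample a set of *landmarks* and color each vertex by the landmarks in its neighborhood. Separating $k$ colors takes $k-1$ landmark tests, and those landmarks receive the $k-1$ units. The sample is sparse enough that it touches few wrong labels, yet dense enough that each color class is cheap to cluster.

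The contributions are organized as follows.

- Section 3.1 gives the algorithm for the total number of mistakes (Theorem 3.3) and the matching lower bound on the outlier factor (Theorem 3.4). The proofs are in Appendix B.
- Section 3.2 extends the result to the min-max objective (Theorem 3.5) and then to all monotone symmetric norms simultaneously (Theorem 3.6). The proofs are in Appendix C.

**Related work.** Appendix A reviews earlier work and lists the sources of the techniques that we reuse.

## 2 Problem definitions

The input is a graph $G=(V,E)$ on $n$ vertices and an integer budget $b$. Edges are the similar pairs, and all other pairs are dissimilar. We write $N[v]$ for the closed neighborhood of $v$.

A *clustering* $\mathcal C$ of a graph $H$ is a partition of its vertices, and $\mathcal C(v)$ is the cluster of $v$. A *mistake* is an edge between two clusters or a non-edge inside a cluster. The number of mistakes at $v$ is $\mu_{\mathcal C}(v)=|N_H[v]\,\triangle\,\mathcal C(v)|$. We call $\mathcal C$ *$\Lambda$-bounded* if $\mu_{\mathcal C}(v)\le\Lambda$ for all $v$.

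Let $\mathrm{cc}(H)$ be the least number of mistakes of a clustering of $H$. Restricting a clustering to an induced subgraph creates no mistakes, so removing vertices never increases $\mathrm{cc}$.

A *solution* $(D,\mathcal C)$ consists of a set $D$ of outliers and a clustering $\mathcal C$ of $G-D$. We set $\mu_{\mathcal C}(v)=0$ for $v\in D$.

**Definition 2.1.** In Robust CC, the goal is a solution with $|D|\le b$ and the fewest mistakes. We denote this minimum by $\mathsf{OPT}$.

**Definition 2.2.** Let $f$ be a monotone norm that is invariant under permuting coordinates. In Robust $f$-CC, the goal is a solution with $|D|\le b$ that minimizes $f(\mu_{\mathcal C})$. The case $f=\ell_\infty$ is Robust Min-Max CC.

The case $b=0$ is the problem without outliers, and the case $b\ge n$ is trivial, so we assume $1\le b<n$. A *$\rho$-sample* of a set contains each element independently with probability $\rho$. "Efficient" means randomized, with running time polynomial in the input size and $1/\epsilon$. "With high probability" means with probability at least $1-2^{-n}$. Throughout,
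$$\kappa=\kappa(\epsilon):=144(8+\epsilon)/\epsilon^2 .$$

## 3 Proposed algorithms

### 3.1 Robust CC

We describe the algorithm and its intuition here, and leave the formal analysis to Appendix B.

We use the following known result. For a graph $J$ with vertex weights $a$, let $\mathrm{cvd}(J,a)$ be the least weight of a vertex set whose removal leaves a disjoint union of cliques.

**Theorem 3.1 (Aprile et al. [2, Theorems 1 and 2]).**

1. A set of this kind with weight at most $2\,\mathrm{cvd}(J,a)$ can be found in polynomial time.
2. Suppose that some vertex of $J$ is adjacent to all others, and that no two vertices have the same closed neighborhood. In polynomial time one can find $s\in\{0,1\}$ and nonnegative integer weights $a$, not all zero, such that $a(V(J))\le 2\,\mathrm{cvd}(J,a)+s$. If $s=1$, all weights are at least 1.

**The relaxation.** There is a variable $x_v\ge0$ indicating that $v$ is an outlier, and a variable $y_{uv}\ge 0$ indicating that the pair $uv$ is a mistake. Write $y(u,S)=\sum_{w\in S-u}y_{uw}$ and $y(u)=y(u,V)$.

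Given a set $X$ of landmarks, the *color* of $u$ is $N[u]\cap X$. One can picture an edge-colored hypergraph in which each $u$ contributes the hyperedge $N[u]$ with this color.

A *star* is a triple $(X,v,U)$ such that $v\in U\subseteq N[v]$ and the members of $U$ have distinct colors. For a star, define
$$z^U_v=x_v+y(v,X),\qquad z^U_u=x_u+y(u,X)+y(u,U)\quad(u\in U-v).$$

Partition $U$ into classes $I_1,\dots,I_r$ of vertices with equal closed neighborhoods in $G[U]$. Each class is a clique. Keeping one vertex per class gives a graph $J$ to which Theorem 3.1(2) applies. Let $a_1,\dots,a_r$ and $s$ be its output.

Next, split each class $I_i$ by a landmark $w$ into two nonempty parts $I_i\cap N[w]$ and $I_i\setminus N[w]$. Continue recursively until all parts are singletons, which is possible because the colors are distinct. The resulting binary tree has $|I_i|-1$ internal nodes. Let $W_i$ be the multiset of their landmarks.

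The *constraint of the star* is
$$\sum_{i=1}^r a_i\Big(\sum_{u\in I_i}z^U_u+\sum_{w\in W_i}x_w-(|I_i|-1)\Big)\ \ge\ \frac12\Big(\sum_{i=1}^r a_i-s\Big).\tag{1}$$
Each bracket has the shape of the dual step of [20]. It places one unit on each of $k=|I_i|$ colors and $k-1$ units on removals, against a lower bound of $k-1$.

Let $T$ be a guess of $\mathsf{OPT}$. If $T\le\epsilon b/2$, Theorem 3.1(1) already suffices, so suppose that $T>\epsilon b/2$. Set
$$\rho=\frac{\epsilon b}{32T},\qquad B=b+4\rho T=\Big(1+\frac\epsilon8\Big)b,\qquad \eta=\frac{\epsilon}{64+8\epsilon},\qquad \Lambda=\frac{\kappa T}{b}.$$
Note that $\rho<1/16$, $\eta<1/8$, and $\eta B=\epsilon b/64$.

Our LP minimizes $\sum_v x_v+4\rho\sum_{\{u,v\}}y_{uv}$ subject to (1) for all stars. We also list its variables as $\xi_1,\dots,\xi_m$, with objective coefficients $\pi_j\in\{1,4\rho\}$.

**The algorithm.** We never solve this LP. Each round tries to round a primal point, which may be infeasible. If the attempt fails and exposes a violated star, we raise the dual variable of that star.

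> **Algorithm 1.** Set $\omega_j\gets1$ for all $j$, and repeat the following round.
>
> 1. *Primal point.* Set $\xi_j\gets(1+\eta)B\,\omega_j/(\pi_j\sum_i\omega_i)$. Its objective value is $(1+\eta)B$.
> 2. *Colors.* Let $X$ be a $\rho$-sample of $L=\{v:x_v<1/2\}$, and color the vertices by $X$. Let $Y$ be an independent $\rho$-sample of $V$. Set $q_u=1-2x_u-2y(u,X)-2\rho\,y(u)$ and $A=\{u:q_u>0\}$.
> 3. *Rounding.* Draw independent pairs $(c,\theta)$, with $c$ uniform among the colors occurring in $A$ and $\theta$ uniform in $(0,1]$. A draw *reaches* $u\in A$ if $u$ has color $c$ and $\theta\le q_u$. Let $\tau_u$ be the index of the first draw that reaches $u$. The *rivals* of $v\in A$ are its neighbors in $A\cap Y$ whose color differs from that of $v$. Let $K$ be the set of $v\in A$ with $\tau_v<\tau_u$ for every rival $u$.
> 4. *Clustering.* Run Pivot [1] on $G[K]$. While some remaining vertex has more than $\Lambda$ mistakes, remove it. Let $D$ consist of these vertices and $V\setminus K$. If $|D|\le(2+\epsilon)b$, return the solution.
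> 5. *Dual step.* For each $v\in A$, let $R_v$ consist of $v$ and, for each color among its rivals, the rival of that color with the largest $q$. Break ties by a fixed order. Let $U_v=\{u\in R_v:z_u^{R_v}<1/2\}$, which contains $v$. If the constraint of some star $(X,v,U_v)$ is violated, choose one and write it as $\sum_jg_j\xi_j\ge1$ with $g\ge 0$. Raise its dual variable by $t=\min_{j:g_j>0}\pi_j/g_j$, and set $\omega_j\gets\omega_j(1+\eta tg_j/\pi_j)$ for all $j$.

The star constraints say that, on average, the colors competing around $v$ have total $q$-value at most 1. Hence $v$ wins with probability about $q_v$. Apart from a small term for its mistakes, it is removed with probability $2x_v$.

An edge between two colors survives only if its earlier endpoint is missing from $Y$, which keeps the number of such edges small. A leave-one-out argument shows that the color classes themselves are cheap to cluster. Together, these facts give the following guarantee.

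**Theorem 3.2.** There is an efficient algorithm that, given $\epsilon>0$ and $T\ge0$, either fails or returns a $(\kappa T/b)$-bounded solution with at most $(2+\epsilon)b$ outliers. If $\mathsf{OPT}\le T$, it succeeds with high probability.

We may have kept up to $b$ vertices that the optimum removes. Boundedness allows us to insert them into an optimal clustering of the other kept vertices, at an average cost of $7\Lambda$ each. This yields our main result.

**Theorem 3.3.** For every $\epsilon>0$, an efficient algorithm finds a set $D$ with $|D|\le(2+\epsilon)b$ such that, with high probability,
$$\mathrm{cc}(G-D)\le(1+7\kappa)\,\mathsf{OPT}.$$
Consequently, every $\alpha$-approximation algorithm for CC gives an $\big(\alpha(1+O(1/\epsilon+1/\epsilon^2)),\,2+\epsilon\big)$-approximation algorithm for Robust CC.

The matching lower bound follows from a known reduction [2], which we recall in Appendix B.5.

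**Theorem 3.4.** Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $\beta<2$, no randomized polynomial-time algorithm is an $(\alpha,\beta)$-approximation with finite $\alpha$. This holds for Robust CC and for every Robust $f$-CC.

**Final remarks.** Theorem 3.3 is also tight at its other end. For constant $\alpha$ and $\delta\in(0,1]$, taking $\epsilon=\Theta(1/\delta)$ gives an $(\alpha+\delta,O(1/\delta))$-approximation. No outlier factor allows a better cost factor than that of CC, which is the case $b=0$. With the recent 1.387-approximation [12], we obtain a $(1.39,O(1))$-approximation. We have not optimized the constants, and at the particular value $\beta=6$ the guarantee of [10] is better than ours.

### 3.2 Robust Min-Max CC and general norms

Let $\lambda\ge1$ be a guess of the min-max optimum. The optimal solution may have about $\lambda n$ mistakes, whereas Theorem 3.2 gives an $O(\lambda)$-bounded solution only when $T=O(\lambda b)$. We close this gap by first erasing most of the noise.

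The following process maintains a set $L$ of *loose* vertices, namely those whose load is below 1. Neighborhoods are taken in the current graph $G[L]$. Let $d(u,v)=|N[u]\,\triangle\, N[v]|$, and let $\mathrm{far}(v)$ be the set of neighbors $u$ of $v$ with $d(u,v)\ge4\lambda$.

> **Algorithm 2.** Start with all loads zero. While some $v\in L$ has $k:=|\mathrm{far}(v)|\ge2\lambda$:
>
> 1. Increase the load of $v$ at rate 1. For each $u\in\mathrm{far}(v)$, increase the load of $u$ at rate $2/k$, and the load of each vertex of $N[u]\,\triangle\, N[v]$ at rate $4/(k\,d(u,v))$. Rates on the same vertex add up.
> 2. As soon as some loads reach 1, stop and remove those vertices from $L$.

For a correct guess, at most $7b$ vertices leave $L$, and the rest admit an $18\lambda$-bounded clustering. We do not discard the $7b$ vertices. Instead, we correct the mistakes of this clustering in the input graph and pass the whole corrected graph to Theorem 3.2.

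**Theorem 3.5.** For every $\epsilon\in(0,1]$, an efficient algorithm gives an $(O(1/\epsilon^2),2+\epsilon)$-approximation for Robust Min-Max CC with high probability.

With a slightly larger budget, the outliers found for the min-max objective are good for every norm.

**Theorem 3.6.** For every $\epsilon\in(0,1]$, an efficient algorithm finds one solution $(D,\mathcal C)$ with $|D|\le(2+\epsilon)b$ that has the following property with high probability. For every solution $(D^*,\mathcal C^*)$ with $|D^*|\le b$ and every monotone symmetric norm $f$,
$$f(\mu_{\mathcal C})\le O(1/\epsilon^3)\cdot f(\mu_{\mathcal C^*}).$$

**Final remarks.** The benchmark in Theorem 3.6 may choose different outliers for different norms. Our algorithm commits to one set without knowing the norm.

## 4 Conclusion and discussion

We determined the outlier threshold of Robust CC. A constant-factor approximation exists for every outlier factor above 2, and under the assumptions of Theorem 3.4 no finite approximation exists below 2. The same threshold holds for every monotone symmetric norm. With a larger constant outlier factor, the cost factor approaches that of ordinary CC.

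Some questions remain. Our cost factor grows as $\epsilon\to0$, and we do not know whether an $(O(1),2)$-approximation exists. We also do not know whether both ends of Theorem 3.3 can be reached together, as an $(\alpha+\epsilon,2+\epsilon)$-approximation. Finally, our study is theoretical, and a practical version would need much smaller constants and fewer rounds.

## A Related work

The closest earlier results are those of Devvrit et al. [10] and Aprile et al. [2], discussed in Section 1. Ji et al. [17] gave an LP-rounding bicriteria algorithm for a min-max variant with outliers. Without outliers, norm objectives were introduced in [22], and simultaneous guarantees were obtained in [9, 4]. Outliers in edge-colored clustering are studied in [8, 20, 23]. A recent preprint [21] claims NP-hardness of approximating vertex cover below 2, which would remove the Unique Games Conjecture from Theorem 3.4.

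Several of our tools come from elsewhere.

- The charge of one unit per color against $k-1$ units of removal also appears in [20]. Algorithm 2 follows their method of raising duals over time until constraints become tight.
- In the noiseless setting, Fiorini, Joret, and Schaudt [11] already placed total weight $k-1$ on vertices that distinguish the members of a $k$-clique. Aprile et al. [2, Lemma 8] extended this device. Constraint (1) is a noise-tolerant version in which all distinguishing vertices come from one sample.
- Classifying vertices by their neighbors in a sample goes back at least to [15].
- The draws in Step 3 are those of Kleinberg and Tardos [19].
- Step 5 combines the multiplicative update of [13] with the round-or-cut method [5].
- Identity (2) below is the usual leave-one-out count, as in [14].
- Comparing neighborhoods by their symmetric difference is standard in CC [7, 16].

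## B Technical details and proofs deferred from Section 3.1

### B.1 The star constraints

**Lemma B.1.** Every star $(X,v,U)$ satisfies the following.

- (a) The indicator vector $(x,y)$ of any solution satisfies (1).
- (b) Suppose that a point satisfies (1), that $x_w<1/2$ for all $w\in X$, and that $z_u^U<1/2$ for all $u\in U$. Then $\sum_{u\in U}(1-2z^U_u)\le1$.

*Proof.* (a) Call $u\in U$ *clean* if $z_u^U=0$. Otherwise $z^U_u\ge1$. A clean vertex is not an outlier and forms no mistake with a landmark. Two clean vertices form no mistake with each other, since at least one of them differs from $v$.

Let $h$ be the number of clean vertices in $I_i$. If $h=0$, the $i$th bracket of (1) is at least 1.

Suppose that $h\ge1$. Exactly $h-1$ internal nodes of the tree of $I_i$ have clean leaves on both sides. Let $w$ be the landmark of such a node, and take clean $u,u'\in I_i$ with $u\in N[w]$ and $u'\notin N[w]$. Since $u$ and $u'$ are adjacent, $w$ differs from both, and $w,u,u'$ form an induced path. If $w$ were not an outlier, one of the three pairs would be a mistake, contrary to cleanness. So $x_w=1$, and the bracket is at least
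$$(|I_i|-h)+(h-1)-(|I_i|-1)=0.$$

The clean vertices induce a disjoint union of cliques. Hence removing from $J$ the classes without a clean vertex leaves such a union. The left side of (1) is therefore at least $\mathrm{cvd}(J,a)\ge(\sum_ia_i-s)/2$.

(b) Since $|W_i|=|I_i|-1$, inequality (1) is equivalent to
$$\sum_ia_i\Big(\sum_{u\in I_i}(1-2z_u^U)+\sum_{w\in W_i}(1-2x_w)\Big)\le s .$$
All inner terms are positive and $a\neq0$. Thus $s=1$, so every $a_i\ge1$, and the claim follows. ∎

### B.2 The cost of the color classes

**Lemma B.2.** Let $H$ be a graph, let $Z\subseteq V(H)$, and color $H$ by a $\rho$-sample $X$ of $V(H)$. Summing over the color classes $S$,
$$\mathbb E\sum_S\mathrm{cc}(H[S])\le3\,\mathrm{cc}(H-Z)+3|Z|/\rho .$$

*Proof.* Consider a map $F$ that assigns to each $X$ a set $F(X)$ disjoint from $X$. Call $u$ *critical* if $u\in X$ and $u\in F(X-u)$. Since $X-u$ is independent of the event $u\in X$,
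$$\mathbb E|F(X)|=\frac{1-\rho}{\rho}\;\mathbb E[\text{number of critical vertices}].\tag{2}$$
Let $S(v)$ be the color class of $v$, and let $\mathcal Q$ be an optimal clustering of $H-Z$. We apply (2) to three kinds of maps.

*First map.* Fix a vertex $v$ and a set $M$. If $S(v)\cap M$ contains no landmark, let $F_{v,M}(X)$ be the set of neighbors of $v$ in $S(v)\cap M$. Otherwise let it be empty.

A critical vertex $u$ has the color of $v$ under $X-u$. It also has the color of $v$ under $X$, because $u\in N[u]\cap N[v]$. A second critical vertex $u'$ would therefore be a landmark in $M$ with the color of $v$ under $X-u$. This would make $F_{v,M}(X-u)$ empty. So at most one vertex is critical, and $\mathbb E|F_{v,M}|\le1/\rho$.

*Second map.* If $S(v)$ contains a landmark, let $F'_v(X)=S(v)\setminus N[v]$. Otherwise let it be empty. A landmark is adjacent to all other vertices of its color, so $F'_v(X)$ is disjoint from $X$.

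Suppose that $u\ne u'$ are both critical, so that $u,u'\notin N[v]$. Some $w\in X-u$ has the color of $v$ under $X-u$. Then $w\in N[v]$, and hence $w\ne u'$. Since $u'\in X-u$ and $u'\notin N[v]$, we get $u'\notin N[w]$.

On the other hand, $u'$ has the color of $v$ under $X-u'$, and $w\in N[v]\cap(X-u')$. Thus $w\in N[u']$, a contradiction. So at most one vertex is critical, and $\mathbb E|F'_v|\le1/\rho$.

*Third map.* For $v\notin Z$, let $F''_v(X)=F'_v(X)$ if some landmark forms a mistake of $\mathcal Q$ with $v$. Otherwise let it be empty. A critical vertex for $F''_v$ is also critical for $F'_v$. It exists only if $X$ contains such a landmark, which has probability at most $\rho\,\mu_{\mathcal Q}(v)$. Hence $\mathbb E|F''_v|\le\mu_{\mathcal Q}(v)$.

We now cluster each color class $S$.

*Case 1: $S\setminus Z$ contains a landmark $w$.* Make $S$ one cluster, and consider a non-edge $uu'$ in it. If one endpoint, say $u$, lies in $Z$, then $u'\in F'_u$. Otherwise $u,w,u'$ form an induced path in $H-Z$, and one of its three pairs is a mistake of $\mathcal Q$. So $uu'$ is a mistake of $\mathcal Q$, or $u'\in F''_u$, or $u\in F''_{u'}$.

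*Case 2: $S\setminus Z$ contains no landmark.* Cluster $S\setminus Z$ as $\mathcal Q$ does. Make $S\cap Z$ one further cluster if it contains a landmark, and split it into singletons otherwise. The edges from $v\in S\cap Z$ to $S\setminus Z$ are counted by $F_{v,V(H)\setminus Z}$. The mistakes at $v$ inside $S\cap Z$ are counted by $F'_v$ in the first situation and by $F_{v,Z}$ in the second.

Over all classes, the expected number of mistakes is at most
$$\mathrm{cc}(H-Z)+\sum_{v\notin Z}\mu_{\mathcal Q}(v)+3|Z|/\rho=3\,\mathrm{cc}(H-Z)+3|Z|/\rho.\qquad∎$$

### B.3 Proof of Theorem 3.2

In the next two lemmas, assume that $\mathsf{OPT}\le T$ and $T>\epsilon b/2$. Let $(D^*,\mathcal C^*)$ be an optimal solution. We use the fact that Pivot makes at most $3\,\mathrm{cc}(H)$ mistakes in expectation on any graph $H$ [1].

**Lemma B.3.** Fix the primal point of a round. Let $p$ be the probability, over $X$ and $Y$, that the constraint of some star $(X,v,U_v)$ is violated. If $p\le\eta B/n^2$, then:

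- (a) $\mathbb E|V\setminus K|\le(2+3\eta)B$.
- (b) $\mathbb E\,\mathrm{cc}(G[K])\le6B/\rho$.
- (c) The round returns a solution with probability at least $\epsilon/(10+5\epsilon)$.

*Proof.* (a) Condition on $X$, and let $p_X$ be the conditional probability of a violation. Fix $v\in A$ and put $\sigma_v=\sum_{u\in R_v}q_u$.

A draw that reaches a rival of $v$ also reaches the member of $R_v$ with that color. So $v\in K$ exactly when the first draw that reaches a member of $R_v$ reaches $v$. Given $Y$, this has probability $q_v/\sigma_v$.

By the definitions of $q$ and $z$,
$$\sigma_v=\sum_{u\in R_v}\big(1-2z_u^{R_v}\big)+2\sum_{u\in R_v}\big(y(u,R_v-v)-\rho\,y(u)\big).\tag{3}$$

The first sum is always at most $n$. It is also at most $\sum_{u\in U_v}(1-2z_u^{U_v})$, because the dropped terms are nonpositive and $z^{U_v}_u\le z^{R_v}_u$. If no constraint is violated, Lemma B.1(b) bounds it by 1.

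For the second sum, take $u'\notin\{u,v\}$. If $u$ and $u'$ have the same color, they are never both in $R_v$. If their colors differ, their memberships in $R_v$ depend on disjoint parts of $Y$, and $u'\in R_v$ requires $u'\in Y$. In both cases,
$$\Pr[u,u'\in R_v]\le\rho\Pr[u\in R_v].$$
Multiplying by $y_{uu'}$ and summing shows that the second sum in (3) has nonpositive expectation.

Hence $\mathbb E_Y\sigma_v\le1+np_X$, and Jensen's inequality gives
$$\Pr[v\in K\mid X]\ge \frac{q_v}{1+np_X}\ge q_v-np_X .$$
The bound $\Pr[v\in K\mid X]\ge q_v-np_X$ also holds for $v\notin A$, since then $q_v\le0$. As $\mathbb E\,y(v,X)\le\rho\,y(v)$, we conclude that
$$\mathbb E|V\setminus K|\le\sum_v\big(2x_v+4\rho\,y(v)\big)+n^2p=2(1+\eta)B+n^2p\le(2+3\eta)B .$$

(b) Charge each edge of $G[K]$ between two colors to its endpoint with the larger $\tau$. Condition on $X$ and the draws, which are independent of $Y$. Suppose that $v\in A$ has $k$ neighbors in $A$ with a different color and a smaller $\tau$. Then $\Pr[v\in K]=(1-\rho)^k$, and the expected charge to $v$ is at most
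$$k(1-\rho)^k\le\sum_{i=0}^{k-1}(1-\rho)^i=\frac{\Pr[v\notin K]}{\rho}.$$
By (a), the expected number of these edges is at most $3B/\rho$.

Next, $K\subseteq L$. Apply Lemma B.2 to $H=G[L]$ and $Z=D^*\cap L$. Clustering each color class of $K$ separately costs at most $3T+3b/\rho\le3B/\rho$ inside the classes, in expectation. Adding the two bounds proves (b).

(c) Pivot makes at most $18B/\rho$ mistakes in expectation. Each removal in Step 4 eliminates more than $\Lambda$ of them. So Step 4 removes at most $18B/(\rho\Lambda)=\epsilon b/2$ vertices in expectation. Therefore
$$\mathbb E|D|\le\Big(2+\frac\epsilon4+\frac{3\epsilon}{64}+\frac\epsilon2\Big)b\le\Big(2+\frac{4\epsilon}5\Big)b,$$
and Markov's inequality gives (c). ∎

**Lemma B.4.** Algorithm 1 raises a dual variable at most $8m\eta^{-2}\ln m$ times.

*Proof.* After its constants are moved to the right, a violated constraint (1) has nonnegative coefficients and a positive right side. It can thus be normalized as in Step 5.

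Let the *load* $\ell_j$ be the sum of $tg_j/\pi_j$ over all raises so far. Let $\ell=\max_j\ell_j$, and let $\Gamma$ be the sum of all the amounts $t$. The indicator vector $\xi^*$ of $(D^*,\mathcal C^*)$ has objective value at most $B$, and it satisfies every raised constraint by Lemma B.1(a). Hence
$$\Gamma\le\sum_j\pi_j\xi_j^*\ell_j\le B\ell.$$

A raise increases $\Omega=\sum_j\omega_j$ by
$$\eta t\sum_j\frac{\omega_jg_j}{\pi_j}=\frac{\eta t\,\Omega}{(1+\eta)B}\sum_jg_j\xi_j<\frac{\eta t\,\Omega}{(1+\eta)B}.$$
Also $\omega_j\ge(1+\eta)^{\ell_j}$, because $1+\eta h\ge(1+\eta)^h$ for $h\in[0,1]$. Together these give
$$(1+\eta)^\ell\le\Omega\le m\exp\Big(\frac{\eta\Gamma}{(1+\eta)B}\Big)\le m\exp\Big(\frac{\eta\ell}{1+\eta}\Big).$$

Since $\ln(1+\eta)-\eta/(1+\eta)\ge\eta^2/8$, we get $\ell\le8\eta^{-2}\ln m$. Every raise increases one of the $m$ loads by exactly 1. ∎

*Proof of Theorem 3.2.* Suppose first that $T\le\epsilon b/2$. Run Theorem 3.1(1) on $G$ with unit weights, and fail if it removes more than $(2+\epsilon)b$ vertices. Otherwise we have a $0$-bounded solution. If $\mathsf{OPT}\le T$, removing the optimal outliers and one endpoint of each mistake leaves a disjoint union of cliques. This takes at most $(1+\epsilon/2)b$ vertices, so we do not fail.

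Now suppose that $T>\epsilon b/2$. Every output of Algorithm 1 has the required properties by Step 4. If $\mathsf{OPT}\le T$, then by Lemma B.3 each round, whatever the history, returns or raises a dual variable with probability at least
$$\gamma=\min\Big\{\frac{\epsilon}{64n^2},\ \frac{\epsilon}{10+5\epsilon}\Big\}.$$
By Lemma B.4, the expected number of rounds is at most $(1+8m\eta^{-2}\ln m)/\gamma$. We abandon a run after twice this many rounds and make $n$ independent runs. All of them fail with probability at most $2^{-n}$.

Each round takes polynomial time. In Step 3, only the position of $\theta$ among the values $q_u$ matters, and we can condition each draw on reaching a new vertex. Each $\omega_j$ is a product of polynomially many rationals of polynomial length. ∎

### B.4 Proof of Theorem 3.3

**Lemma B.5.** Let $\mathcal P$ be a $\Lambda$-bounded clustering of a graph $H$, and let $Z\subseteq V(H)$. Let $\mathcal Q$ be a clustering of $H-Z$ that is either optimal or $\Lambda$-bounded. Then $H$ has a clustering in which all but at most $7\Lambda|Z|$ mistakes are mistakes of $\mathcal Q$. In particular,
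$$\mathrm{cc}(H)\le\mathrm{cc}(H-Z)+7\Lambda|Z|.$$

*Proof.* We first show that every $P\in\mathcal P$ satisfies
$$\sum_{v\in P\setminus Z}\mu_{\mathcal Q}(v)\le2\Lambda|P\setminus Z|.\tag{4}$$
This is clear if $\mathcal Q$ is $\Lambda$-bounded. If $\mathcal Q$ is optimal, consider making $P\setminus Z$ a cluster of its own. Only pairs that meet $P\setminus Z$ are affected. Before the change, the number of mistakes among these pairs is at least half the left side of (4). After it, there are at most $\Lambda|P\setminus Z|$. Optimality gives (4).

Call $P$ *heavy* if $|P\cap Z|>|P\setminus Z|$, and *light* otherwise. We build a random clustering $\mathcal R$ of $H$ as follows.

- Each heavy $P$ is a cluster.
- The remaining vertices outside $Z$ are clustered as in $\mathcal Q$.
- For each light $P$, independently choose a uniform $v_P\in P\setminus Z$, and add $P\cap Z$ to the cluster of $v_P$.

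A mistake of $\mathcal R$ that is not a mistake of $\mathcal Q$ has an endpoint in a heavy cluster or in $Z$. The vertices of a heavy $P$ have at most $\Lambda|P|\le2\Lambda|P\cap Z|$ mistakes in total.

Now let $u\in P\cap Z$ with $P$ light. Condition on $v_P$, and let $Q=\mathcal Q(v_P)$. Another light cluster $P'$ adds
$$|P'\cap Z|\cdot\frac{|Q\cap P'|}{|P'\setminus Z|}\le|Q\cap P'|$$
vertices of $Z$ to $\mathcal R(u)$ in expectation. These additions total at most $|Q\setminus P|$. Hence
$$\mathbb E\big[\,|P\,\triangle\,\mathcal R(u)|\ \big|\ v_P\big]\le2\,|(P\setminus Z)\,\triangle\, Q|\le2\big(\Lambda+\mu_{\mathcal Q}(v_P)\big).$$
The last step compares both sets with $N_H[v_P]\setminus Z$.

By (4), the right side averages to at most $6\Lambda$ over the choice of $v_P$. Since $|N_H[u]\,\triangle\, P|\le\Lambda$, we get $\mathbb E\,\mu_{\mathcal R}(u)\le7\Lambda$. The expected number of new mistakes is thus at most $7\Lambda|Z|$, and some outcome achieves this bound. ∎

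*Proof of Theorem 3.3.* Apply Theorem 3.2 for $T=0,1,\dots,\binom n2$, and let $D$ be the outliers of the first success. If there is no success, let $D=\emptyset$. With high probability, the first success has $T\le\mathsf{OPT}$. Let $D^*$ be the outliers of an optimal solution. Lemma B.5, with $H=G-D$ and $Z=D^*\setminus D$, gives
$$\mathrm{cc}(G-D)\le\mathrm{cc}(G-D^*)+7\cdot\frac{\kappa T}{b}\cdot b\le(1+7\kappa)\,\mathsf{OPT}.\qquad∎$$

### B.5 Proof of Theorem 3.4

Given a graph $G_0$, form $G$ by attaching a pendant vertex $v'$ to each vertex $v$. Removing a vertex cover of $G_0$ from $G$ leaves only disjoint edges and isolated vertices, so the cost is zero.

Conversely, the outliers of a zero-cost solution meet the induced path $u',u,v$ for every edge $uv$ of $G_0$. Replacing each pendant outlier by its neighbor gives a vertex cover that is no larger.

Running an $(\alpha,\beta)$-approximation algorithm for every $b$, and keeping the smallest zero-cost output, therefore approximates vertex cover within $\beta$. For $\beta<2$, this is NP-hard under the Unique Games Conjecture [18]. ∎

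## C Technical details and proofs deferred from Section 3.2

### C.1 Proof of Theorem 3.5

Each iteration of Algorithm 2 removes a vertex, and its duration can be computed from the rates. The algorithm thus runs in polynomial time.

**Lemma C.1.** When Algorithm 2 terminates, the following hold.

- (a) If $G$ has a $\lambda$-bounded solution $(D^*,\mathcal C^*)$ with $|D^*|\le b$, then $|V\setminus L|\le7b$.
- (b) An $18\lambda$-bounded clustering of $G[L]$ can be found in polynomial time.

*Proof.* (a) The total load grows at rate $1+2+4=7$. We claim that the load on $D^*$ grows at rate at least 1. This is clear if the current vertex $v$ is in $D^*$.

Otherwise, at most $\lambda\le k/2$ members of $\mathrm{far}(v)$ form a mistake with $v$. Every other member $u$ is in $D^*$ or in $\mathcal C^*(v)$. In the latter case, $N[u]\,\triangle\, N[v]$ has at most $2\lambda\le d(u,v)/2$ vertices outside $D^*$. In both cases, $u$ contributes rate at least $2/k$ to $D^*$. This proves the claim.

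Loads never exceed 1, so the process lasts for time at most $b$. The total load is then at most $7b$, and every vertex outside $L$ has load 1.

(b) Work in $G[L]$, where $|\mathrm{far}(v)|<2\lambda$ for all $v$. Let $\mathrm{core}(v)=N[v]\setminus\mathrm{far}(v)$. Call $v$ *big* if $|N[v]|\ge18\lambda$. The core of a big vertex has more than $16\lambda$ vertices.

Choose a maximal set of big vertices with pairwise disjoint cores, and call them *centers*. Start a cluster $C_v=\mathrm{core}(v)$ for each center $v$. Add each remaining big vertex to the cluster of a center whose core meets its own. All vertices still unassigned become singletons, and each of them has fewer than $18\lambda$ mistakes.

By the triangle inequality, every $u\in C_v$ has $d(u,v)<8\lambda$. So each vertex of $C_v\setminus N[v]$ is adjacent to more than half of $\mathrm{core}(v)$. Each vertex of $\mathrm{core}(v)$ has fewer than $4\lambda$ neighbors outside $N[v]$. Counting these edges in both ways gives $|C_v\setminus N[v]|<8\lambda$.

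Since also $|N[v]\setminus C_v|<2\lambda$, every $u\in C_v$ satisfies
$$|N[u]\,\triangle\, C_v|\le d(u,v)+|N[v]\,\triangle\, C_v|<18\lambda.\qquad∎$$

*Proof of Theorem 3.5.* Try $\lambda=0,1,\dots,n$, and return the first success. If there is none, return any solution without outliers. For $\lambda=0$, apply Theorem 3.2 to $G$ with $T=0$.

For $\lambda\ge1$, run Algorithm 2 and compute the clustering of Lemma C.1(b). Obtain $G'$ from $G$ by flipping every pair that is a mistake of this clustering. Then $G'[L]$ is a disjoint union of cliques, and each neighborhood has changed in at most $18\lambda$ vertices. Apply Theorem 3.2 to $G'$ with $T=931\lambda b$. Any output has at most $(2+\epsilon)b$ outliers and is $(931\kappa+18)\lambda$-bounded in $G$.

It remains to show that the attempt succeeds with high probability when $\lambda$ is the min-max optimum. This is immediate for $\lambda=0$. For $\lambda\ge1$, an optimal solution $(D^*,\mathcal C^*)$ is $19\lambda$-bounded in $G'$. Apply Lemma B.5 to $H=G'-D^*$ and $Z=V\setminus(L\cup D^*)$. Here $\mathrm{cc}(H-Z)=0$, and $|Z|\le7b$ by Lemma C.1(a). Thus
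$$\mathrm{cc}(G'-D^*)\le7\cdot19\lambda\cdot7b=T,$$
as Theorem 3.2 requires. ∎

### C.2 Proof of Theorem 3.6

Let $\mathrm{top}_k(\mu)$ be the sum of the $k$ largest entries of a nonnegative vector $\mu$. We use two known facts.

- If $\mathrm{top}_k(\mu)\le c\cdot\mathrm{top}_k(\mu')$ for all $k$, then $f(\mu)\le c\cdot f(\mu')$ for every monotone symmetric norm $f$. This is Ky Fan's dominance theorem; see also [6].
- For any graph, one can compute in polynomial time a clustering that is a $63.3$-approximation for all monotone symmetric norms simultaneously [4, Theorem 1.2].

Let $h=\lfloor\epsilon b/4\rfloor$, and let $\lambda$ be the min-max optimum for budget $b+h$. Apply Theorem 3.5 with this budget and with parameter $\epsilon/4$. With high probability, it returns a $\Lambda$-bounded solution $(D,\mathcal P)$ with $\Lambda=O(\lambda/\epsilon^2)$. Moreover,
$$|D|\le(2+\epsilon/4)(1+\epsilon/4)b\le(2+\epsilon)b.$$
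We return $D$ together with the clustering of $H=G-D$ given by [4].

If $\lambda=0$, this solution has no mistakes, so assume $\lambda\ge1$. Fix a solution $(D^*,\mathcal C^*)$ with $|D^*|\le b$, write $\mu^*=\mu_{\mathcal C^*}$, and fix $k$. By the two facts, it suffices to exhibit a clustering of $H$ whose $\mathrm{top}_k$ value is $O(1/\epsilon^3)\cdot\mathrm{top}_k(\mu^*)$.

More than $h$ entries of $\mu^*$ are at least $\lambda$. Otherwise, removing those vertices would give a $(\lambda-1)$-bounded solution with at most $b+h$ outliers. Since $h+1>\epsilon b/4$, we have $\mathrm{top}_k(\mu^*)\ge(\epsilon/4)\lambda\min\{k,b\}$.

Let $r$ be the number of entries of $\mu^*$ that exceed $\Lambda$. Then
$$\Lambda\min\{k,b\}=O(1/\epsilon^3)\cdot\mathrm{top}_k(\mu^*),\qquad \Lambda\min\{k,r\}\le\mathrm{top}_k(\mu^*).\tag{5}$$

If $k\le\max\{b,r\}$, then $\mathrm{top}_k(\mu_{\mathcal P})\le k\Lambda$, and (5) shows that $\mathcal P$ suffices.

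Otherwise, let $Z$ consist of the vertices of $H$ that lie in $D^*$ or have $\mu^*(v)>\Lambda$. Then $|Z|\le b+r$, and the restriction of $\mathcal C^*$ to $H-Z$ is $\Lambda$-bounded. Lemma B.5 gives a clustering $\mathcal R$ of $H$ with at most $7\Lambda(b+r)$ mistakes that are not mistakes of $\mathcal C^*$. Each of them adds 1 to two entries of the mistake vector. Since $k>\max\{b,r\}$, the bounds in (5) give
$$\mathrm{top}_k(\mu_{\mathcal R})\le\mathrm{top}_k(\mu^*)+14\Lambda(b+r)=O(1/\epsilon^3)\cdot\mathrm{top}_k(\mu^*).\qquad∎$$
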